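# Statistical Inference without Stability for Batched and Rarely Switching LinUCB on the Unit Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical confidence sets for bandit data are usually justified by stability, meaning that the design matrix is asymptotically deterministic. We study linear bandits on the unit ball when the policy is updated in blocks, with i.i.d. sub-Gaussian noise that has a smooth density. We show that rare switching destroys the stability of LinUCB with a normalized estimate. In dimension at least three, at the usual exploration level, the design remains random at a positive fraction of horizons.

Wald inference is nevertheless valid, because of symmetry. We prove a finite-sample normal approximation for every block algorithm that favors neither a direction in space nor a unit of reward. For rarely switching LinUCB with a normalized estimate and Gaussian noise, the Wald statistic is within $O((d\log T)^2/\sqrt T)$ of $\chi^2_d$ in total variation. This holds uniformly over exploration parameters bounded away from zero. In fixed dimension with polylogarithmic exploration, the rate is $\widetilde O(T^{-1/4})$ for non-Gaussian noise, and also for the unnormalized algorithm once its usual radius is slightly randomized. For Gaussian noise, fixed dimension and well-conditioned designs, the worst-case error with $K\ge\log^2T$ blocks is exactly of order $\sqrt{K/T}$.

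## 1 Introduction

An experiment run by a bandit algorithm chooses its own covariates. The least squares estimator can then be far from normal, and textbook confidence sets can miss their nominal level (Lai and Wei, 1982; Zhang et al., 2020). The standard way to rule this out is to prove that the design is *stable*, that is, close to a deterministic matrix. A martingale central limit theorem then applies.

We consider the linear bandit, in which action $a_t\in\mathbb R^d$ earns the reward
$$r_t=\langle a_t,\theta^\star\rangle+\epsilon_t .$$
Fan, Tan and Wei (2025) carried out the stability program for LinUCB on the unit ball. Their algorithm recomputes its action after every reward, and these constant corrections keep the design balanced. Many implementations instead hold an action fixed for a long block of rounds. The rarely switching algorithm of Abbasi-Yadkori et al. (2011), for instance, makes only $O(d\log T)$ updates in $T$ rounds. One noisy decision then changes the design by a constant factor, which raises the following question.

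> *Does classical inference survive infrequent updates, and is stability really what makes it work?*

### 1.1 Prior art

Let $\Lambda_T$ be the design matrix, $\beta$ the exploration parameter and $\sigma^2$ the noise variance. Fan et al. (2025) assume that $\beta$ is polylogarithmic and that $\beta\gg d^2(\sigma\sqrt{d+\log\log T}+1)$. They show that all non-leading eigenvalues of $\Lambda_T$ are asymptotic to $\sqrt{2\beta^2T/(d+1)}$, and they deduce a central limit theorem with a deterministic scalar normalization. They leave Berry–Esseen bounds open.

Later work also relies on a deterministic limit. Liu et al. (2026) identify that limit for finitely many actions with small gaps. Shen et al. (2026) weaken stability to a directional condition. For rarely switching LinUCB, the only guarantee we know is the self-normalized ellipsoid of Abbasi-Yadkori et al. (2011). Its squared radius has order $d\log T$, and it gives no limit law.

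### 1.2 Our contributions

Throughout, the action set is the unit ball and the noise satisfies Assumption 2. Unless stated otherwise, LinUCB uses the normalized estimate, as in Fan et al. (2025).

- **A normal approximation that does not use stability.** Theorem 1 covers every block algorithm that is invariant in law under rotations of the actions and rescaling of the rewards. Its rules for acting, tuning and stopping are otherwise arbitrary. Any block algorithm can be brought within the theorem by a random rotation and a small random change of reward unit.

- **Berry–Esseen bounds for LinUCB.** Theorem 2 gives polynomial rates for batched and rarely switching LinUCB. The parameter $\beta$ need not diverge. With Gaussian noise and rare switching, the dimension may grow as $o(T^{1/4}/\log T)$.

- **Failure of stability.** Take $d\ge3$ and polylogarithmic $\beta\gtrsim\sqrt{\log T}$. Theorem 3 shows that rare switching breaks both stability and the central limit theorem with deterministic scalar normalization, at a positive fraction of horizons.

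- **Sharpness.** Theorem 4 shows that the dependence $\sqrt{K/T}$ on the number $K$ of blocks cannot be improved over the class. It also shows that rotation invariance alone is not enough.

Our bounds do not tend to zero for fully sequential LinUCB, where $K=T$. They also require more regular noise than Fan et al. (2025) do.

### 1.3 Other related works

**Inference after bandit algorithms.** Stability is known for UCB with finitely many arms (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024). It can be enforced by added optimism or regularization (Yan and Zhong, 2026; Halder et al., 2026). When it fails, the usual remedy is to change the estimator (Deshpande et al., 2018; Zhang et al., 2020; Hadad et al., 2021). We keep the ridge estimator and its ordinary standard errors.

**Invariance and averaged coverage.** The agreement between conditional and Bayesian inference in transitive group models goes back to Fisher (1934), Pitman (1939) and Stein (1965). Our conditional density is an adaptive, multivariate relative of the one for a normal mean with known coefficient of variation (Hinkley, 1977). Woodroofe (1989) obtained normal approximations for sequential designs after averaging over a smooth prior. Chen and Andrews (2023) use location invariance to build conditional procedures for batched experiments. Our contribution is a bound for the unmodified Wald statistic at a fixed parameter of unknown norm, with the number of blocks governing the error.

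### 1.4 Organization and notation

Section 2 describes the algorithms, Section 3 states the main results, and Section 4 studies the design. The proofs are in the appendices.

We write $\|x\|_A^2=x^\top Ax$ and $\mathcal P(x)=x/\|x\|$, with $\mathcal P(0)=0$. The projection onto $v^\perp$ is $P_v^\perp$. We set
$$L=d\log T,\qquad T\ge2 .$$
The positive constants $c,C$ may change from line to line. They depend only on the noise law and on the parameters $\gamma,\beta_0$ introduced below. In statements with fixed $d$, they may also depend on $d$. The symbol $\widetilde O$ hides powers of $\log T$.

## 2 Preliminaries

### 2.1 Linear bandits with block feedback

Define
$$\Lambda_t=I_d+\sum_{i\le t}a_ia_i^\top,\qquad \bar\theta_t=\Lambda_t^{-1}\sum_{i\le t}a_ir_i,\qquad \hat\theta_t=\mathcal P(\bar\theta_t).$$
The eigenvalues of $\Lambda_t$ are $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$.

A *block algorithm* chooses an action $x_j$ and a length $n_j\ge1$, plays $x_j$ for $n_j$ rounds, and receives the total reward. Dividing this total by $\sqrt{n_j}$ gives
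$$y_j=\langle z_j,\theta^\star\rangle+\sigma\xi_j,\qquad z_j=\sqrt{n_j}\,x_j, \tag{1}$$
where $\xi_j$ is the standardized sum of the block's noise. The choice of block $j$, or the decision to stop, is a measurable function of $y_1,\dots,y_{j-1}$ and an independent random seed.

The algorithm uses at most $K\le T$ blocks and at most $T$ rounds. The subscript $T$ denotes terminal quantities even if it stops early. For a fixed input $y\in\mathbb R^K$, let $\Pi(\cdot\mid y)$ be the law of the resulting sequence of blocks $X=(x_j,n_j)_j$.

### 2.2 The LinUCB algorithm with infrequent updates

Let $\Lambda,\bar\theta,\hat\theta$ be the current quantities at the start of block $j$. The action $x_j$ maximizes one of the following scores over the unit ball:
$$\text{(P)}\quad \langle a,\hat\theta\rangle+\beta\|a\|_{\Lambda^{-1}},\qquad\qquad \text{(D)}\quad \langle a,\bar\theta\rangle+s\beta\|a\|_{\Lambda^{-1}} .$$
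Rule (P) is the rule of Fan et al. (2025). Rule (D) is the textbook rule, with its radius multiplied by $s=\exp(\tau G)$. The variable $G\sim\mathcal N(0,1)$ is drawn once, before the experiment.

Let $w_j=\|x_j\|_{\Lambda^{-1}}$ and fix $\gamma>0$. A schedule is *guarded* if $(n_j-1)w_j^2\le\gamma$ for all $j$. The *rarely switching* schedule takes the largest such $n_j$, truncated at the horizon. It therefore updates when $\det\Lambda_t$ has grown by a factor exceeding $1+\gamma$, and it uses at most $1+L/\log(1+\gamma)$ blocks.

Ties, block lengths and stopping may be decided by any rule based on past blocks and on the values of $\hat\theta$ at past updates. The algorithm is run in a Haar-random orthonormal frame. The frame does not change either score, so it affects only those three decisions.

### 2.3 Stability and the Wald statistic

**Definition 1 (Lai and Wei, 1982).** The design is *stable* if $\Sigma_T^{-1/2}\Lambda_T\Sigma_T^{-1/2}\to I_d$ in probability for some deterministic $\Sigma_T\succ0$.

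Wald procedures treat the vector
$$Z_T=\sigma^{-1}\Lambda_T^{1/2}(\bar\theta_T-\theta^\star)$$
as standard normal.

To measure the resulting error, let $\mathcal D$ consist of $X$ and the observed vector $(y_j)$ up to a positive multiple. Then $\mathcal D$ determines $\Lambda_T$ and $\hat\theta_T$. An orthogonal matrix $O$ acts on $\mathcal D$ by replacing each $x_j$ with $Ox_j$. Call a function $g$ *invariant* if $g(O\mathcal D,O\zeta)=g(\mathcal D,\zeta)$ for all $O$, and define
$$\Delta=\sup_{g\text{ invariant},\ 0\le g\le1}\big|\mathbb E\,g(\mathcal D,Z_T)-\mathbb E\,g(\mathcal D,N)\big| .$$
Here $N\sim\mathcal N(0,I_d)$ is independent of the data.

In particular, $\Delta$ bounds the total variation distance between the law of the Wald statistic $\|Z_T\|^2$ and $\chi^2_d$. Conditionally on any rotation-invariant event $E$ determined by $\mathcal D$, that distance is at most $\Delta/\mathbb P(E)$.

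## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Unit ball).** The action set is the unit ball of $\mathbb R^d$, with $d\ge2$, and $\theta^\star\ne0$.

We measure rewards in the unit that makes $\|\theta^\star\|=1$. This is only a convention for the analysis: neither LinUCB nor the Wald procedures need to know the norm.

**Assumption 2 (Regular noise).** The $\epsilon_t$ are i.i.d., centered and sub-Gaussian, with variance $\sigma^2>0$. The variable $\epsilon_t/\sigma$ has a $C^1$ density $p$ with $\int(1+x^2)\,p'(x)^2/p(x)\,dx<\infty$.

Let $p_n$ be the density of a standardized sum of $n$ noise terms, and let $I(p_n)$ be its Fisher information. We measure non-Gaussianity by
$$\eta^2=\sup_{n\ge1}n\,(I(p_n)-1).$$
This quantity is finite by Lemma 3, and it is zero for Gaussian noise.

**Assumption 3 (Symmetric algorithm).** For every $y$, the law $\Pi(\cdot\mid y)$ is unchanged when one orthogonal matrix is applied to all actions. In addition, one of the following holds.

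- The algorithm is *scale-free*: $\Pi(\cdot\mid ry)=\Pi(\cdot\mid y)$ for all $r>0$. In this case we set $1/\tau=0$.
- The algorithm is *dithered*: it receives $y_j/s$ in place of $y_j$, where $s=\exp(\tau G)$ as above.

Rule (P) is scale-free and rule (D) is dithered. Every block algorithm satisfies Assumption 3 once it is dithered and run in a Haar-random frame.

### 3.2 Main theorems: normal approximation and confidence sets

**Theorem 1 (Normal approximation from symmetry).** Under Assumptions 1–3, let $V=\mathbb E\sum_j\|P^\perp_{\theta^\star}x_j\|^2$, so that $V\le K$. For all $\omega,\ell>0$,
$$\Delta\le C\Big(\omega+\frac{\sqrt L}{\ell}\Big)\Big(\sqrt K+L+\frac1\tau\Big)+C\eta\sqrt{\frac V\ell}+\mathbb P\big(\|\hat\theta_T\|_{\Lambda_T^{-1}}>\omega\ \text{ or }\ \lambda_{T,d}<\ell\big)+\frac3T .$$

The theorem asks only that the design be informative. It does not require the design to concentrate, or even to converge in law. For LinUCB, the required bounds can be verified directly.

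**Theorem 2 (Berry–Esseen bound for LinUCB).** Let Assumptions 1–2 hold and fix $\beta_0>0$. Use rule (P) with $\beta\ge\beta_0$, or rule (D) with $\beta\ge\beta_0\sqrt L$ and $0<\tau\le1/\log T$. Suppose that either

- the schedule is guarded, uses at most $K$ blocks and lasts at least $T/2$ rounds, or
- the schedule has $K\ge L$ blocks of equal length $T/K$.

Then
$$\Delta\le\frac{CL}{\sqrt T}\Big(\sqrt K+L+\frac1\tau\Big)+C\eta\,(\beta+\sqrt L)\sqrt L\,\Big(\frac KT\Big)^{1/4}.$$
In particular, $\Delta\le C(d\log T)^2/\sqrt T$ for rule (P) with rare switching and Gaussian noise.

To build confidence sets, let $\hat\sigma^2=T^{-1}\sum_t(r_t-\langle a_t,\bar\theta_T\rangle)^2$.

**Corollary 1 (Confidence sets).** In Theorem 2, fix $d$ and use rare switching for $T$ rounds, with $\beta$ at most polylogarithmic. For rule (D), take $\tau=T^{-1/4}$. Then:

1. $\hat\sigma^{-2}\|\bar\theta_T-\theta^\star\|^2_{\Lambda_T}\Rightarrow\chi^2_d$.
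2. $\hat\sigma^{-2}\min_{r\in\mathbb R}\|\bar\theta_T-r\theta^\star\|^2_{\Lambda_T}\Rightarrow\chi^2_{d-1}$.
3. $\langle v,\bar\theta_T-\theta^\star\rangle/(\hat\sigma\|v\|_{\Lambda_T^{-1}})\Rightarrow\mathcal N(0,1)$, both for $v=\hat\theta_T$ and for every fixed $v$ outside the span of $\theta^\star$.

Inverting these limits gives asymptotically exact sets for the parameter, the optimal action, the mean reward of the recommended action, and fixed contrasts. The next theorem shows that stability cannot explain them.

**Theorem 3 (Rare switching is unstable).** Let Assumptions 1–2 hold and fix $d\ge3$. Use rule (P) with rare switching and $\beta_0\sqrt{\log T}\le\beta\le(\log T)^{O(1)}$. For large $T$, there is a deterministic set $\mathcal T_T$ of at least $cT$ times in $[cT,T]$ with the following properties.

1. For $t\in\mathcal T_T$, we have $\mathbb P(\lambda_{t,2}\ge(1+c)\lambda_{t,d})\ge c$.
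2. For $t\in\mathcal T_T$ and every deterministic $\Sigma\succ0$, we have $\mathbb P(\|\Sigma^{-1/2}\Lambda_t\Sigma^{-1/2}-I_d\|\ge c)\ge c$.
3. Let $t_T\in\mathcal T_T$, and let the columns of $U$ be an orthonormal basis of $(\theta^\star)^\perp$. No deterministic scalars $b_T$ satisfy $b_TU^\top(\hat\theta_{t_T}-\theta^\star)\Rightarrow\mathcal N(0,I_{d-1})$.

**Theorem 4 (Sharpness).** Let Assumption 1 hold, fix $d$, and let the noise be Gaussian. For $C\le K\le T$, some scale-free algorithm satisfying Assumption 3 uses at most $K$ blocks, always has $\Lambda_T\succeq\frac T{2d}I_d$, and has
$$\Delta\ge c\sqrt{K/T}.$$
If only rotation invariance is required, $2d$ blocks suffice to make $\Delta\ge c$ with the same design bound.

For such designs and scale-free algorithms, Theorem 1 gives $\Delta\le C(\sqrt K+\log T)/\sqrt T$. The two bounds match when $K\ge\log^2T$.

We highlight two implications.

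**The data do not behave like a fixed design.** Part 3 of Corollary 1 needs no correction for having selected $\hat\theta_T$, even when $\beta$ is constant. Compare a fixed design with eigenvalue $T$ along $\theta^\star$ and $\sqrt T$ on its complement. There the same statistic converges to $(N_1+\sigma Q)/\sqrt{1+\sigma^2Q}$, where $N_1\sim\mathcal N(0,1)$ and $Q\sim\chi^2_{d-1}$ are independent. That limit has positive mean. Under symmetric adaptive sampling, this winner's curse disappears.

**Batches with many actions.** With Gaussian noise, the proof of Theorem 1 allows arbitrary vectors $z_j$ in (1) with $\sum_j\|z_j\|^2\le T$. A batch of prespecified actions that reports only $\sum a_tr_t$ amounts to at most $d$ such observations, one for each eigenvector of its Gram matrix. Hence $B$ such batches are covered with $K=dB$.

### 3.3 Technical overview

**Rotations handle the direction.** An invariant statistic has the same law for every direction of $\theta^\star$. We may therefore draw that direction uniformly and use its conditional law given the data. The algorithm's decisions cancel from this law.

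**Rescaling handles the length.** We condition on the rewards only up to scale, which leaves $\|\bar\theta_T\|$ random. The estimation error then has an explicit $d$-dimensional conditional density, whatever the algorithm does.

**Few blocks reveal little about the scale.** With Gaussian noise, this density is essentially Gaussian, tilted by a function of $\|\bar\theta_T\|$. The tilt varies on the scale $K^{-1/2}$, because $K$ block totals determine the noise level only to that precision. The length $\|\bar\theta_T\|$ fluctuates on the scale $T^{-1/2}$, up to logarithms. A Poincaré inequality converts the ratio of these scales into a total variation bound.

## 4 Non-asymptotic evolution of cumulative covariance

Let $\mathcal E$ be the confidence event of Lemma 1. Under rule (D), intersect it with $\{1/2\le s\le2\}$. In the setting of Theorem 2, $\mathbb P(\mathcal E^c)\le C/T$. The first proposition supplies the inputs to Theorem 1.

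**Proposition 1.** In the setting of Theorem 2, the following hold on $\mathcal E$.

1. $\lambda_{T,d}\ge c\sqrt{T/L}$ and $\|\hat\theta_T\|_{\Lambda_T^{-1}}\le CL/\sqrt T$.
2. $\|x_j-\theta^\star\|^2\le C(\beta^2+L)\sqrt{L/j}$ for every block $j$.
3. For a guarded schedule, the block containing round $t$ starts with smallest eigenvalue at least $c\sqrt{t/L}$. Consequently, $\sum_t\|a_t-\theta^\star\|^2\le C(\beta^2+L)\sqrt{LT}$.

Instability is a constant-factor effect, so proving it requires bounds without logarithmic losses.

**Proposition 2.** In the setting of Theorem 3, the following hold on $\mathcal E$ for large $T$. If round $t\in[\sqrt T,T]$ lies in block $j$, then
$$\lambda_{t,d}\asymp\lambda_{t,2}\asymp\beta\sqrt t,\qquad w_j\asymp t^{-1/2},\qquad\|\theta^\star\|_{\Lambda_t^{-1}}\le Ct^{-1/2}.$$

The non-leading eigenvalues thus have the same order as in the fully sequential algorithm. However, they double within a bounded number of blocks, and each block is a rank-one update. By interlacing, they cannot stay equal while they grow.

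## 5 Conclusion and future work

On the unit ball, Wald inference after infrequent updates follows from symmetry and from lower bounds on the design. It remains valid, at a polynomial rate, for an algorithm whose design is provably unstable.

Three cases remain outside our results. The first is the textbook rule with no dither. The second is fully sequential LinUCB with constant $\beta$. Theorem 4 shows that both would require an argument specific to the algorithm. The third is a general curved action set, where the symmetry holds only approximately.

## Appendix A. Technical preparations

**Lemma 1 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 10).** We always have $\log\det\Lambda_T\le d\log(1+T/d)\le L$. For some $\rho=C\sqrt L\ge1$, with probability at least $1-1/T$,
$$\|\bar\theta_t-\theta^\star\|_{\Lambda_t}\le\sigma\rho\quad\text{for all }t\le T.$$

**Lemma 2 (Gaussian $L^1$ Poincaré inequality; Pisier, 1986).** Let $\varphi$ be the standard Gaussian measure on $\mathbb R^d$. Every Lipschitz function $F$ satisfies
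$$\int\Big|F-\int F\,d\varphi\Big|\,d\varphi\le\sqrt{\pi/2}\int\|\nabla F\|\,d\varphi .$$

**Lemma 3.** Under Assumption 2, each $p_n$ is $C^1$ and $\eta<\infty$. If $\xi\sim p_n$ and $\psi=-p_n'(\xi)/p_n(\xi)$, then
$$\mathbb E\psi=0,\qquad\mathbb E\xi\psi=1,\qquad\mathbb E\xi^2\psi^2\le C,\qquad\mathbb E(\xi-\psi)^2\le\eta^2/n .$$

*Proof.* By Cauchy–Schwarz, $p'$ is integrable. Hence $p$ is bounded and its convolution powers are $C^1$.

Write $\xi=n^{-1/2}\sum_i\varepsilon_i$ with $\varepsilon_i\sim p$, and put $\phi=-p'/p$. The score of a sum satisfies $\psi=\mathbb E[n^{-1/2}\sum_i\phi(\varepsilon_i)\mid\xi]$ (Blachman, 1965). Integration by parts gives $\mathbb E\phi(\varepsilon_1)=0$ and $\mathbb E\varepsilon_1\phi(\varepsilon_1)=1$, which proves the first two identities. Jensen's inequality gives $I(p_n)\le I(p)$ and
$$\mathbb E\xi^2\psi^2\le n^{-2}\,\mathbb E\Big[\Big(\sum_i\varepsilon_i\Big)^2\Big(\sum_i\phi(\varepsilon_i)\Big)^2\Big]\le\mathbb E\,\varepsilon_1^2\phi(\varepsilon_1)^2+I(p)+2 .$$

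Finally, $\mathbb E(\xi-\psi)^2=I(p_n)-1$. This is $O(1/n)$ whenever $p$ has finite Fisher information and a finite fourth moment (Bobkov et al., 2014, Theorem 1.1). ∎

The next lemma uses the representation of the action in Fan et al. (2025, Lemma 1). Its first inequality follows an argument of Ben Yahmed et al. (2026).

**Lemma 4.** In the setting of Theorem 2, let block $j$ start with design $\Lambda$, smallest eigenvalue $\lambda$ and normalized estimate $\hat\theta$. On $\mathcal E$,
$$w_j\ge c/\lambda,\qquad w_j\ge\|\hat\theta\|_{\Lambda^{-1}},\qquad\|x_j-\theta^\star\|\le C(\beta+\sqrt L)/\sqrt\lambda .$$
Under rule (P), we also have $w_j\ge\beta/(3\lambda)$ whenever $\lambda\ge\beta^2$.

*Proof.* If $\bar\theta=0$, then $w_j=\lambda^{-1/2}$, and $\mathcal E$ gives $1\le\sigma\rho/\sqrt\lambda$. All claims follow in this case.

Otherwise, $x_j$ maximizes $\langle a,\hat\theta\rangle+\beta'\|a\|_{\Lambda^{-1}}$. Here $\beta'=\beta$ under (P) and $\beta'=s\beta/\|\bar\theta\|$ under (D). Since $\|\bar\theta\|\le1+\sigma\rho$, we have $\beta'\ge c$ in both cases. The maximal score is at most $1+\beta'w_j$, and it equals
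$$\max_{\|v\|\le1}\|\hat\theta+\beta'\Lambda^{-1/2}v\|\ge\sqrt{1+\beta'^2/\lambda}.$$
Using $\sqrt{1+x}-1\ge\frac13\min(x,\sqrt x)$, we obtain $w_j\ge\frac13\min(\beta'/\lambda,\lambda^{-1/2})$. As $\lambda\ge1$, this proves the first and last claims. Comparing the scores of $x_j$ and $\hat\theta$ proves the second.

For some $\|v\|\le1$, the action is $\mathcal P(\hat\theta+\beta\Lambda^{-1/2}v)$ under (P) and $\mathcal P(\bar\theta+s\beta\Lambda^{-1/2}v)$ under (D). The third claim now follows from Lemma 1 and the inequality $\|\mathcal P(x)-\theta^\star\|\le2\|x-\theta^\star\|$. ∎

## Appendix B. Proof of Theorem 1

Drop the subscript $T$, and put $\bar\omega=\omega+\rho/\ell$. We may assume that $\bar\omega\rho^2$ is below a small constant, since otherwise the bound is trivial. In particular,
$$\bar\omega\rho\le1,\qquad 2\sigma\rho/\sqrt\ell\le1/2. \tag{2}$$
If fewer than $K$ blocks are used, pad (1) with $z_j=0$ and independent standard Gaussian $\xi_j$. Write $p_{(j)}$ for the density of $\xi_j$ given the past and the choice of block $j$.

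**Step 1: randomize the direction.** Fix the parameter $u\in\mathcal S^{d-1}$, the seed and the dither. Then $y$ has density $\prod_j\sigma^{-1}p_{(j)}((y_j-\langle z_j,u\rangle)/\sigma)$. This depends on the seed only through $X$. The joint law of $(X,y,s)$ is therefore proportional to
$$\prod_{j=1}^Kp_{(j)}\Big(\frac{y_j-\langle z_j,u\rangle}\sigma\Big)\,\exp\Big(-\frac{\log^2s}{2\tau^2}\Big)\,\Pi(dX\mid y/s)\,dy\,\frac{ds}s. \tag{3}$$
In the scale-free case, omit $s$ and all factors involving it, here and below.

By Assumption 3, replacing $u$ with $Ou$ transforms this law by $X\mapsto OX$, and it sends $Z$ to $OZ$. Thus $\Delta$, $V$ and the probability in the theorem do not depend on $u$. From now on, let $\theta^\star=u$ be uniform on the sphere.

**Step 2: compute the conditional density.** Write $y=ry^\circ$ and $s=rs^\circ$, with $\|y^\circ\|=1$. Let $\mathcal A=(X,y^\circ,s^\circ)$, which determines $\mathcal D$. The kernel $\Pi(dX\mid y/s)$ does not depend on $r$, and $dy$ contributes the factor $r^{K-1}dr$.

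We work on the $\mathcal A$-measurable event
$$\mathcal G=\{\|\hat\theta\|_{\Lambda^{-1}}\le\omega,\ \ \lambda_{T,d}\ge\ell,\ \ \bar\theta\ne0\}.$$
The last condition costs at most $1/T$ in probability. Indeed, by (2), the conditions $\bar\theta=0$ and $\lambda_{T,d}\ge\ell$ force $\|Z\|>\rho$.

The length $R=\|\bar\theta\|$ is an $\mathcal A$-measurable multiple of $r$. Hence $\hat y=y/R$ and $\hat s=s/R$ are $\mathcal A$-measurable. By (3), the conditional density of $(R,u)$ given $\mathcal A$ is proportional to
$$H=R^{K-1}\exp\Big(-\frac{\log^2(R\hat s)}{2\tau^2}\Big)\prod_jp_{(j)}(\xi_j),\qquad\sigma\xi_j=R\hat y_j-\langle z_j,u\rangle .$$

Change variables to the estimation error $e=R\hat\theta-u$. Put $e_\perp=P^\perp_{\hat\theta}e$ and $\kappa=\langle u,\hat\theta\rangle$. If $\|e\|<1$, then $\kappa>0$, and
$$\kappa=\sqrt{1-\|e_\perp\|^2},\qquad u=\kappa\hat\theta-e_\perp,\qquad R=\langle e,\hat\theta\rangle+\kappa .$$
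These formulas give a smooth bijection onto the open unit ball, with $dR\,du=de/\kappa$. On that ball, the conditional density of $e$ is therefore proportional to $H/\kappa$.

**Step 3: differentiate the density.** As functions of $e$,
$$\nabla R=\frac u\kappa,\qquad\nabla\log\frac1\kappa=\frac{e_\perp}{\kappa^2},\qquad\sigma\xi_j=R\,(\hat y_j-\langle z_j,\hat\theta\rangle)+\langle z_j,e\rangle .$$
It follows that
$$\nabla\xi_j=\frac{z_j}\sigma+\Big(\xi_j-\frac{\langle z_j,e\rangle}\sigma\Big)\frac u{\kappa R}.$$

Let $\psi_j=-p_{(j)}'(\xi_j)/p_{(j)}(\xi_j)$. The ridge normal equations give $\Lambda e=\sigma\sum_jz_j\xi_j-u$. Therefore
$$m:=Z-\Lambda^{-1/2}\sum_jz_j\psi_j=\Lambda^{-1/2}\Big(\sum_jz_j(\xi_j-\psi_j)-\frac u\sigma\Big).$$

Let $f$ be the conditional density of $Z=\Lambda^{1/2}e/\sigma$ with respect to $\varphi$, on the region $\|e\|<1$. It is $C^1$ and nonnegative, so its gradient vanishes wherever $f$ does. Elsewhere, $\nabla\log f(Z)=Z+\sigma\Lambda^{-1/2}\nabla_e\log(H/\kappa)$. Substituting the derivatives above gives
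$$\nabla\log f(Z)=m+\frac{\sigma\Lambda^{-1/2}e_\perp}{\kappa^2}+\frac{\sigma\Lambda^{-1/2}u}{\kappa R}\Big[\sum_j(1-\xi_j\psi_j)-1-\frac G\tau+\langle Z-m,Z\rangle\Big]. \tag{4}$$

**Step 4: bound the gradient.** Let $\mathcal G'=\mathcal G\cap\{\|Z\|\le2\rho\}$. On this event, (2) gives $\|e\|\le1/2$, so $\kappa\ge1/2$ and $R\ge1/2$. Moreover,
$$\|e_\perp\|_{\Lambda^{-1}}\le\frac{2\sigma\rho}\ell,\qquad\|u\|_{\Lambda^{-1}}\le\omega+\frac{2\sigma\rho}\ell\le C\bar\omega .$$
Since $\bar\omega\rho\le1$, equation (4) yields
$$\|\nabla\log f(Z)\|\le C\|m\|+C\bar\omega\Big(\Big|\sum_j(1-\xi_j\psi_j)\Big|+\frac{|G|}\tau+\rho^2\Big).$$
Splitting each $z_j$ along $u$ and $u^\perp$ gives
$$\|m\|\le C\bar\omega\Big(1+\Big|\sum_j\langle z_j,u\rangle(\xi_j-\psi_j)\Big|\Big)+\ell^{-1/2}\Big\|\sum_jP_u^\perp z_j\,(\xi_j-\psi_j)\Big\| .$$

Given $u$, the three sums in the last two displays are martingales, because each block is chosen before its noise is drawn. By Lemma 3, their second moments are at most $CK$, $\eta^2K$ and $\eta^2V$, respectively. Hence
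$$\mathbb E\big[\mathbf 1_{\mathcal G'}\|\nabla\log f(Z)\|\big]\le C\bar\omega\,(\sqrt K+\rho^2+1/\tau)+C\eta\sqrt{V/\ell}. \tag{5}$$

**Step 5: conclude.** Let $\chi:\mathbb R^d\to[0,1]$ be a $1$-Lipschitz cutoff, equal to $1$ for $\|\zeta\|\le\rho$ and to $0$ for $\|\zeta\|\ge2\rho$. On $\mathcal G$, the function $F=f\chi$ is Lipschitz and compactly supported. It satisfies $\int F\,d\varphi=1-\delta$, where $\delta=\mathbb E[1-\chi(Z)\mid\mathcal A]$.

For $0\le g\le1$, Lemma 2 gives
$$\Big|\mathbb E[g(\mathcal D,Z)\mid\mathcal A]-\int g(\mathcal D,\cdot)\,d\varphi\Big|\le\delta+\frac12\int|F-(1-\delta)|\,d\varphi\le\delta+\int\|\nabla F\|\,d\varphi .$$
The right side is at most
$$2\,\mathbb P(\|Z\|>\rho\mid\mathcal A)+\mathbb E\big[\chi(Z)\|\nabla\log f(Z)\|\mid\mathcal A\big].$$
Take expectations on $\mathcal G$, apply Lemma 1 and (5), and add $\mathbb P(\mathcal G^c)$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

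### C.1 Proof of Proposition 1

The matrix determinant lemma gives
$$\sum_j\log(1+n_jw_j^2)=\log\det\Lambda_T\le L. \tag{6}$$
For a guarded schedule, $n_jw_j^2\le1+\gamma$, so $\sum_jn_jw_j^2\le CL$. For equal blocks, some $j$ has $n_jw_j^2\le\exp(L/K)-1\le2L/K$. In either case, some block has $w_j\le C\sqrt{L/T}$.

Let $\lambda$ and $\hat\theta$ refer to the start of that block. Lemma 4 gives $\lambda_{T,d}\ge\lambda\ge c\sqrt{T/L}$. By Lemma 1, $\|\hat\theta_T-\hat\theta\|\le4\sigma\rho/\sqrt\lambda$. Since the design only increases,
$$\|\hat\theta_T\|_{\Lambda_T^{-1}}\le w_j+4\sigma\rho/\lambda\le CL/\sqrt T .$$
This proves part 1.

For any schedule, (6) and $w_i\le1$ give $\sum_{i\le j}w_i^2\le2L$. By Lemma 4 and monotonicity, block $j$ starts with smallest eigenvalue at least $c\sqrt{j/L}$. The third inequality of Lemma 4 then gives part 2.

For part 3, apply the argument for part 1 to the run truncated at round $t$. Then use Lemma 4 and sum over $t$. ∎

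### C.2 Proof of Theorem 2

Apply Theorem 1 with $\ell=c\sqrt{T/L}$ and $\omega=CL/\sqrt T$. By Proposition 1, the probability term is at most $C/T$, and
$$V\le C(\beta^2+L)\sqrt{LK}+K\,\mathbb P(\mathcal E^c)\le C(\beta^2+L)\sqrt{LK}.$$
Substitution gives the bound. For rare switching, $K\le CL$. ∎

### C.3 Proof of Corollary 1

Theorem 2 gives $\Delta\to0$. On $\mathcal E$, we have $|\hat\sigma-(T^{-1}\sum_t\epsilon_t^2)^{1/2}|\le\sigma\rho/\sqrt T$. Thus $\hat\sigma$ is consistent and may be replaced by $\sigma$. Part 1, and part 3 for $v=\hat\theta_T$, concern invariant statistics and follow at once.

The statistic in part 2 equals $\|Z_T\|^2-\langle Z_T,\mathcal P(\Lambda_T^{1/2}\theta^\star)\rangle^2$. The vector $\Lambda_T^{1/2}\theta^\star=\Lambda_T^{1/2}\bar\theta_T-\sigma Z_T$ has diverging norm, while $Z_T=O_p(1)$. We may therefore replace $\theta^\star$ by $\hat\theta_T$ inside $\mathcal P$. The resulting statistic is invariant, and it has law $\chi^2_{d-1}$ when $Z_T$ is replaced by $N$.

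Now fix $v$, and put $v_1=\langle v,\theta^\star\rangle$ and $v_2=\|P^\perp_{\theta^\star}v\|>0$. The law of the data is invariant under orthogonal maps that fix $\theta^\star$. So the statistic $\langle Z_T,\mathcal P(\Lambda_T^{-1/2}v)\rangle$ keeps its law if $v$ is replaced by
$$\tilde v=v_1\theta^\star+v_2q,\qquad q=\mathcal P(P^\perp_{\theta^\star}N'),$$
where $N'$ is an independent standard Gaussian vector. Define $\hat v$ in the same way, with $\hat\theta_T$ in place of $\theta^\star$.

Lemma 1 and Proposition 1 give $\|\hat v-\tilde v\|=\widetilde O_p(T^{-1/4})$, and hence $\|\hat v-\tilde v\|_{\Lambda_T^{-1}}=\widetilde O_p(T^{-1/2})$. On the other hand, $\|\tilde v\|_{\Lambda_T^{-1}}\ge v_2/\|q\|_{\Lambda_T}$ by Cauchy–Schwarz. Part 3 of Proposition 1 gives $\|q\|_{\Lambda_T}=\widetilde O_p(T^{1/4})$.

Replacing $\tilde v$ by $\hat v$ therefore changes the statistic by $o_p(1)$. After averaging over $N'$, every bounded function of the new statistic is an invariant function of $(\mathcal D,Z_T)$. Since $\Delta\to0$, the limit is $\mathcal N(0,1)$. ∎

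## Appendix D. Proof of Theorem 3

### D.1 Proof of Proposition 2

Work on $\mathcal E$. By Proposition 1, the blocks that start with smallest eigenvalue below $\beta^2$ cover at most $t_0=CL\beta^4$ rounds. For each later block $j$, with initial design $\Lambda$ and smallest eigenvalue $\lambda$, define
$$h_j=\max\big(\|\theta^\star\|_{\Lambda^{-1}},\ \beta/\lambda\big).$$
This sequence is nonincreasing. Since $\sqrt L\le C\beta$, Lemma 4 gives
$$\big|w_j-\|\theta^\star\|_{\Lambda^{-1}}\big|\le C\beta/\lambda,\qquad w_j\ge\beta/(3\lambda).$$
Thus $w_j\asymp h_j$ and $n_j\le Ch_j^{-2}$. The same lemma gives $\|x_i\|_{\Lambda^{-1}}\le Ch_j$ for all $i\ge j$.

Suppose that blocks $j,\dots,j+k-1$ are untruncated and all have $h_i>h_j/2$. Each multiplies the determinant by more than $1+\gamma$. Also, $\sum_in_i\|x_i\|^2_{\Lambda^{-1}}\le Ck$ over these blocks. Hence
$$(1+\gamma)^k\le(1+Ck)^d,$$
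which forces $k\le C$. So $h_j$ halves within a bounded number of blocks.

Summing the block lengths shows that every round $t$ in block $j$ satisfies $t\le t_0+Ch_j^{-2}$. We also have $h_j\ge\|\theta^\star\|_{\Lambda^{-1}}\ge t^{-1/2}$. For $t\ge2t_0$, it follows that
$$h_j\asymp t^{-1/2},\qquad\lambda\ge c\beta\sqrt t,\qquad\|a_t-\theta^\star\|^2\le C\beta/\sqrt t .$$
Finally, the Courant–Fischer theorem gives
$$\lambda_{t,2}\le1+\sum_{i\le t}\|P^\perp_{\theta^\star}a_i\|^2\le1+2t_0+C\beta\sqrt t .$$
For $t\ge\sqrt T$, the right side is at most $C\beta\sqrt t$. ∎

### D.2 Proof of the three claims

**Step 1: the eigenvalues separate.** By Proposition 2, there is a constant $\varepsilon>0$ such that $\lambda_{T,d}\ge2\lambda_{\lceil\varepsilon T\rceil,d}$ on $\mathcal E$. On that event, the window $[\varepsilon T,T]$ meets at most $M$ blocks, where $M$ is a constant. Each round in the window raises $\log\lambda_{t,d}$ by at most $\log(1+w_j^2)\le C/T$.

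Put $\delta=1/(4M)$, and call time $t$ *balanced* if $\lambda_{t,2}<(1+\delta)\lambda_{t,d}$. Suppose that $t$ is balanced and that $t'>t$ lies in the same block. Then $\Lambda_{t'}-\Lambda_t$ has rank one. Since $d\ge3$, interlacing gives
$$\lambda_{t',d}\le\lambda_{t,d-1}\le\lambda_{t,2}<(1+\delta)\lambda_{t,d}.$$

Split each block at its first balanced time in the window, if it has one. If $B$ is the number of unbalanced times in the window, we obtain
$$\log2\le M\delta+C(B+M)/T .$$
Hence $B\ge cT$ on $\mathcal E$. Taking expectations shows that at least $cT$ deterministic times are unbalanced with probability at least $c$. These times form $\mathcal T_T$, which proves part 1.

**Step 2: the design does not concentrate.** Let $t\in\mathcal T_T$. Suppose that $(1-\alpha)\Sigma\preceq\Lambda_t\preceq(1+\alpha)\Sigma$ with probability greater than $1-\alpha$, for a small $\alpha<1/2$.

If the orthogonal matrix $O$ fixes $\theta^\star$, then $O\Lambda_tO^\top$ has the same law as $\Lambda_t$. The two corresponding events intersect. So $O\Sigma O^\top$ and $\S$ agree up to a factor $1+C\alpha$ in the semidefinite order, where $\S=\Sigma$. The same is true of the average of $O\Sigma O^\top$ over all such $O$, and this average has an eigenvalue of multiplicity at least $d-1$.

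With probability greater than $1-\alpha$, therefore, $d-1$ eigenvalues of $\Lambda_t$ agree up to a factor $1+C\alpha$. On $\mathcal E$ we have $\lambda_{t,1}\ge t/d\gg\lambda_{t,2}$, so these must be the non-leading eigenvalues. For small $\alpha$, this contradicts part 1.

**Step 3: scalar normalization fails.** Write $t=t_T$. On $\mathcal E$, we have $\|\bar\theta_t\|\to1$ and
$$|\langle\theta^\star,\bar\theta_t-\theta^\star\rangle|\le\sigma\rho\,\|\theta^\star\|_{\Lambda_t^{-1}}=\widetilde O(T^{-1/2}).$$
Thus $\beta\sqrt T\,\|U^\top\hat\theta_t\|^2$ has the same subsequential limits as $\sigma^2\beta\sqrt T\,Z_t^\top\Lambda_t^{-1}Z_t$, which is an invariant statistic.

Apply Theorem 2 with horizon $t$, together with Proposition 2. Along a subsequence, the limit is $\sum_{i=2}^dW_iN_i^2$. The weights $W_i\in[c,C]$ are independent of the standard normal variables $N_i$. By part 1, the weights are unequal with positive probability.

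If the scalars $b_T$ existed, this limit would be a constant multiple of $\chi^2_{d-1}$. Rescale the weights so that the constant is one. Comparing means and variances gives
$$\mathbb E\sum_iW_i=d-1,\qquad2\,\mathbb E\sum_iW_i^2+\operatorname{Var}\Big(\sum_iW_i\Big)=2(d-1).$$
Therefore $\mathbb E\sum_i(W_i-1)^2\le0$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

**Step 1: the algorithm.** Let $n=\lfloor T/(2d)\rfloor$ and $k=\min(K-2d,\,n-1)$. Draw a Haar-random orthonormal basis and play each of its vectors $n$ times. Use $k+1$ blocks for the first vector and one block for each of the others.

The block totals give the least squares estimate $\theta^\star+\sigma N^{(1)}/\sqrt n$, where $N^{(1)}\sim\mathcal N(0,I_d)$. They also give an independent residual sum of squares $S\sim\sigma^2\chi_k^2$. Stop if
$$S/(k\sigma^2)\le\|\theta^\star+\sigma N^{(1)}/\sqrt n\|^2 .$$
Otherwise, play one more block of length $n$ on each basis vector.

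The factor $k\sigma^2$ is a fixed tuning constant, and both sides of the inequality are homogeneous of degree two in $y$. The algorithm is therefore scale-free. It uses at most $K$ blocks and has $\Lambda_T\succeq(n+1)I_d$.

**Step 2: an invariant event.** The event $E=\{\langle\bar\theta_T,\bar\theta_T-\theta^\star\rangle\le0\}$ equals $\{\langle Z_T,\Lambda_T^{-1/2}\hat\theta_T\rangle\le0\}$. Hence $\Delta\ge|\mathbb P(E)-1/2|$.

Let $N^*$ be the final standardized least squares error. It equals $N^{(1)}$ if the algorithm stops. Otherwise it equals $(N^{(1)}+N^{(2)})/\sqrt2$, where $N^{(2)}$ is an independent copy of $N^{(1)}$. With $n'\in\{n,2n\}$ the final number of plays per vector, $E$ is the event
$$\sigma\sqrt{n'}\,(n'-1)\langle N^*,\theta^\star\rangle+n'(\sigma^2\|N^*\|^2-1)\le0 .$$
It can differ from $E'=\{\langle N^*,\theta^\star\rangle\le0\}$ only if $|\langle N^*,\theta^\star\rangle|\le C(1+\|N^*\|^2)/\sqrt n$. A union bound over the two Gaussian candidates for $N^*$ shows that this has probability at most $C/\sqrt n$.

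**Step 3: the bias.** Let $A=\langle N^{(1)},\theta^\star\rangle$. Let $F_k$ be the distribution function of $\chi^2_k/k$, and let $\Phi$ be that of $\mathcal N(0,1)$. Put
$$q_\pm=(1\pm\sigma A/\sqrt n)^2+\sigma^2\|P^\perp_{\theta^\star}N^{(1)}\|^2/n .$$
If the algorithm continues, $E'$ has conditional probability $\Phi(-A)$. Since $\mathbb E\Phi(-A)=1/2$, pairing $A$ with $-A$ gives
$$\tfrac12-\mathbb P(E')=\mathbb E\big[\mathbf 1\{A>0\}\,\Phi(-A)\,(F_k(q_+)-F_k(q_-))\big]. \tag{7}$$
The integrand is nonnegative.

Consider the event $\{1\le A\le2,\ \|P^\perp_{\theta^\star}N^{(1)}\|\le1\}$, which has constant probability. On it, $q_+-q_-\ge4\sigma/\sqrt n$ and $|q_\pm-1|\le C/\sqrt k$. By Stirling's formula, $F_k'\ge c\sqrt k$ in this range for large $k$. Therefore
$$\Delta\ge c\sqrt{k/n}-C/\sqrt n\ge c\sqrt{K/T}$$
once $K$ exceeds a constant.

For the last claim, use one block per basis vector in each stage. Stop after the first stage if the least squares estimate has norm at least one. This algorithm is rotation invariant. Identity (7) holds with $F_k(q)$ replaced by $\mathbf 1\{q\ge1\}$, and its right side is at least a positive constant for large $n$. ∎
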